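\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Linear Convergence for Greedy Cone Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative Matching Pursuit (MP) algorithms minimize a smooth convex function over the conic hull of a set of atoms. Locatello, Tschannen, R\"atsch and Jaggi showed that corrective variants converge linearly on strongly convex objectives, at a rate governed by the cone width. We derive this rate directly from the definition of the width, by writing a point as an average of atoms and exchanging one atom at a time. The argument needs no induction over faces, no duality and no compactness, and it applies to every bounded atom set in a Hilbert space. We also recover the sublinear rate of non-negative MP. Three subsidiary claims of the original linear rate theorem need correction, and we give counterexamples and prove corrected versions.
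\end{abstract}

\section{Introduction}

Matching Pursuit and Frank-Wolfe (FW) algorithms build a solution from atoms supplied by a linear minimization oracle. Their linear convergence rests on one geometric fact: if the objective decreases steeply towards the optimum, then it also decreases steeply along some transfer of weight between two atoms. The factor lost in this comparison is the pyramidal width for convex hulls \cite{LJ15} and the cone width for conic hulls \cite{LTRJ17}.

The difficulty is that these widths are defined through \emph{feasible} directions, while the negative gradient may point out of the domain. The proofs in \cite{LJ15,LTRJ17} project it onto smaller and smaller faces until it becomes feasible. Later analyses \cite{PR19,GP18,RZ20,WPP26} work with the facial distance, which is identified with the width by linear programming duality and a closest pair argument.

We apply the definition of the width only to directions that point at the optimum, which are always feasible. The contributions are:
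\begin{itemize}
\item A one-paragraph proof of the geometric inequality (Lemma~\ref{lem:width}), which treats finite and infinite atom sets alike.
\item Self-contained proofs of the sublinear and linear rates \cite[Theorems 2 and 3]{LTRJ17}, with approximate oracles. For the plain, pairwise and fully corrective algorithms we obtain the original sublinear bound and contraction factor, respectively.
\item Corrections to the remaining claims of \cite[Theorem 3]{LTRJ17}. The away-step constant is $\beta/4$ and cannot be $\beta/2$. The constant $\beta$ can vanish for infinite atom sets. Without strong convexity, the away-step and pairwise bounds need more than the atomic norms of the iterates.
\end{itemize}

Section~\ref{sec:review} recalls the algorithms, Section~\ref{sec:greedy} states two lemmas, and Section~\ref{sec:rates} gives the rates. Related work and the counterexamples follow in Sections~\ref{sec:related} and~\ref{sec:examples}. All proofs are in the appendix.

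\paragraph{Notation.}
Let $\cA\ne\{0\}$ be a bounded subset of a Hilbert space $\cH$ with $0\in\cA$. We write $D$ for its diameter and $R:=\sup_{a\in\cA}\|a\|$ for its radius, so $R\le D\le 2R$. The atomic norm is $\|x\|_\cA:=\inf\{c>0: x\in c\conv(\cA)\}$.

\section{Review of Non-Negative Matching Pursuit Variants}\label{sec:review}

Let $f:\cH\to\mathbb R$ be convex and Fr\'echet differentiable, and let $x^\star$ minimize $f$ over $\cone(\cA)$. The algorithms of \cite{LTRJ17} start at $x_0=0$. Put $\eps_t:=f(x_t)-f(x^\star)$ and $r_t:=-\nabla f(x_t)$. With $L$ the smoothness constant, the quadratic model at $x_t$ is
\[
g_t(x):=f(x_t)-\ip{r_t}{x-x_t}+\tfrac L2\|x-x_t\|^2 .
\]
Along a direction $d\neq0$ it is minimized by the step size $\gamma(d):=\ip{r_t}{d}/(L\|d\|^2)$, and
\begin{equation}\label{eq:line}
g_t\big(x_t+\gamma(d)d\big)=f(x_t)-\frac{\ip{r_t}{d}^2}{2L\|d\|^2}.
\end{equation}
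For $d=0$, both fractions are read as zero.

The corrective variants store a representation $x_t=\sum_{v\in\cS_t\setminus\{0\}}\alpha_v v$ with positive weights. The finite \emph{active set} $\cS_t\subset\cA$ always contains the origin. The origin never limits a step, which we express by $\alpha_0:=\infty$.

\paragraph{Approximate linear oracles.}
Oracles of accuracy $\delta\in(0,1]$ return $z_t\in\cA$ and $v_t\in\cS_t$ with
\begin{equation}\label{eq:lmo}
\ip{r_t}{z_t}\ge\delta\sup_{a\in\cA}\ip{r_t}{a},\qquad
\ip{r_t}{-v_t}\ge\delta\max_{v\in\cS_t}\ip{r_t}{-v}.
\end{equation}

\paragraph{Updates.}
\begin{itemize}
\item \emph{Non-negative MP} (NNMP) sets $x_{t+1}=x_t+\gamma(d_t)d_t$, where $d_t$ maximizes $\ip{r_t}{\cdot}$ over $\{z_t,-x_t/\|x_t\|_\cA\}$. The second candidate is $0$ if $x_t=0$.
\item \emph{Pairwise MP} (PWMP) takes $d_t=z_t-v_t$. \emph{Away-steps MP} (AMP) lets $d_t$ maximize $\ip{r_t}{\cdot}$ over $\{z_t,-v_t\}$. Both move along $d_t$ with step size $\gamma(d_t)$, clipped at $\alpha_{v_t}$ when weight is taken from $v_t$.
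\item \emph{Fully corrective MP} (FCMP) minimizes $g_t$ (Variant 0) or $f$ (Variant 1) over $\cone(\cS_t\cup\{z_t\})$.
\end{itemize}

\paragraph{Good steps.}
A step of AMP or PWMP is \emph{good} if its size is $\gamma(d_t)$. This includes all steps of size less than $\alpha_{v_t}$, which are the good steps of \cite{LTRJ17}. A step of FCMP Variant 0 is good if the PWMP step from the same state is good. Every step of Variant 1 is good. Let $k(t)$ count the good steps among the first $t$.

\section{Greedy Exchanges on Conic Hulls}\label{sec:greedy}

For a finite non-empty $\cS\subset\cA$ and $r\in\cH$, define the \emph{pairwise gap}
\[
G(\cS,r):=\sup_{a\in\cA,\ v\in\cS}\ip{r}{a-v}\ \ge 0,\qquad G_t:=G(\cS_t,r_t).
\]

\paragraph{Cone Width.}
Written out, the cone width of \cite{LTRJ17} is
\[
w:=\mathrm{CWidth}(\cA)=\inf_{\cK,\cS,u,y}\ \sup_{a\in\cK\cap\cA,\ v\in\cS}\frac{\ip{y-u}{a-v}}{\|y-u\|}.
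\]
Here $\cK$ is the intersection of $\conv(\cA)$ with a face of $\cone(\cA)$, possibly the whole cone. The point $u$ is a convex combination, with positive weights, of a finite set $\cS\subset\cK\cap\cA$, and $y\in\cK\setminus\{u\}$. Taking $\cK=\conv(\cA)$, and noting that enlarging $\cS$ cannot decrease $G$, we get
\begin{equation}\label{eq:def}
G(\cS,y-u)\ge w\|y-u\|\qquad\text{for all }u\in\conv(\cS),\ y\in\conv(\cA).
\end{equation}
The key lemma passes from the feasible direction $y-u$ to an arbitrary direction $r$.

\begin{lemma}\label{lem:width}
Let $\cS\subset\cA$ be finite with $0\in\cS$. For all $x\in\cone(\cS)$, $y\in\cone(\cA)$ and $r\in\cH$,
\[
w\,\ip{r}{y-x}\le G(\cS,r)\,\|y-x\| .
\]
\end{lemma}

\paragraph{Discussion.}
By \eqref{eq:def}, a small transfer of weight between two atoms always brings us closer to $y$, at rate about $w$ per unit of weight. We can therefore travel from $x$ to $y$ by moving a total weight of about $\|y-x\|/w$. Each unit of weight starts in $\cS$ and ends in $\cA$, so it raises $\ip{r}{\cdot}$ by at most $G(\cS,r)$. Appendix~\ref{app:width} does this with equal parcels of weight.

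\section{Convergence Rates}\label{sec:rates}

All statements concern the iterates $x_0,\dots,x_T$ of the algorithm in question. As in \cite{LTRJ17}, let
\[
\rho:=\max\{\|x^\star\|_\cA,\|x_0\|_\cA,\dots,\|x_T\|_\cA\}<\infty .
\]
The case $\rho=0$ is trivial, so let $\rho>0$. The closure $\cQ$ of $\rho\conv(\cA)$ contains $x^\star$ and the iterates, and has diameter $\rho D$. The function $f$ is $L$-smooth over $\cQ$ if $\nabla f$ is $L$-Lipschitz there, and then $f\le g_t$ on $\cQ$. In \cite{LTRJ17}, smoothness and strong convexity are assumed over $\rho\conv(\cA\cup-\cA)$. They then hold over $\cQ$ by continuity.

Put $\kappa:=\delta$ for PWMP and FCMP, and $\kappa:=\delta/2$ for AMP.

\begin{lemma}\label{lem:step}
Let $f$ be $L$-smooth over $\cQ$. No step of AMP, PWMP or FCMP increases $f$, and every good step satisfies
\[
\eps_t-\eps_{t+1}\ge\frac{\kappa^2G_t^2}{2LD^2}.
\]
\end{lemma}

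\subsection{Sublinear Convergence}

\begin{theorem}\label{thm:sub}
Let $\cA\subset\cH$ be bounded with $0\in\cA$, and let $f$ be $L$-smooth over $\cQ$. Then NNMP and both variants of FCMP satisfy $\eps_t\le\eps_0$ and $t\,\eps_t\le 8L\rho^2R^2/\delta^2$. In particular,
\[
\eps_t\le\frac{4\left(\frac2\delta L\rho^2R^2+\eps_0\right)}{\delta t+4}.
\]
\end{theorem}

The last bound is \cite[Theorem 2]{LTRJ17}.

\subsection{Linear Convergence}

Let $m$ be the largest total weight $\sum_{v\in\cS_t\setminus\{0\}}\alpha_v$ stored up to iteration $T$, and put
\[
\sigma:=\min\big\{\max\{\rho,m\},\ \rho D/w\big\},
\]
where the second entry is $\infty$ if $w=0$.

\begin{theorem}\label{thm:lin}
Let $\cA\subset\cH$ be bounded with $0\in\cA$, and let $f$ be $L$-smooth and $\mu$-strongly convex over $\cQ$, with $\mu\ge0$. Every good step of PWMP and of either variant of FCMP satisfies
\[
\eps_{t+1}\le(1-\beta)\,\eps_t,\qquad
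\beta:=\delta^2\,\frac{\mu\,\mathrm{CWidth}(\cA)^2}{L\,\mathrm{diam}(\cA)^2}\in[0,1].
\]
The same holds for AMP with $\beta/4$ in place of $\beta$. If $\mu>0$ and $\cA$ is finite, then $\beta>0$. Even if $\mu=0$, all these algorithms satisfy
\begin{equation}\label{eq:muzero}
k(t)\,\eps_t\le 2L\sigma^2D^2/\kappa^2 .
\end{equation}
\end{theorem}

\paragraph{Relation to the original statement.}
The contraction for PWMP and FCMP is exactly that of \cite[Theorem 3]{LTRJ17}. Our statement departs from that theorem in three places, and Proposition~\ref{prop:ex} gives a counterexample for each.

First, the AMP constant is printed there as $\beta/2$. The factor $1/2$ is lost in the slope, and the slope is then squared. Second, $\beta$ is said to be positive for all bounded atom sets, but the width can be zero.

Third, the $O(1/k(t))$ rate for $\mu=0$ is derived in \cite[Appendix E]{LTRJ17} in the form
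\begin{equation}\label{eq:false}
k(t)\,\eps_t\le c(\delta)\,(L\rho^2D^2+\eps_0),
\end{equation}
which is false. Bound \eqref{eq:muzero} gives the $O(1/k(t))$ rate uniformly in $T$ whenever $\rho$ stays bounded and either $w>0$ or $m$ stays bounded. The condition $w>0$ covers every finite atom set. If $w=0$ and the stored weights are unbounded, then \eqref{eq:muzero} still holds, but its constant grows with $T$ and we claim no uniform rate.

\paragraph{Relation to FW rates.}
The proof of Lemma~\ref{lem:width} uses the cone and the origin only in an initial rescaling. With that sentence omitted, it proves the pyramidal width inequality \cite[Theorem 3]{LJ15}, on which the linear rates of the FW variants are based.

\section{Related Work}\label{sec:related}

The algorithms, the cone width and the rates are due to Locatello et al.\ \cite{LTRJ17}. Lemma~\ref{lem:width} corresponds to their Theorem 8, whose proof adapts the descent through faces of Lacoste-Julien and Jaggi \cite{LJ15}. Our passage from this inequality to a contraction is the standard one from those papers. The slope estimate behind Theorem~\ref{thm:sub} is also from \cite{LTRJ17}, and the recursion it leads to is classical in greedy approximation \cite{DT96}.

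For finite atom sets, Pe\~na and Rodr\'iguez \cite{PR19} prove that the pyramidal width, the facial distance and the best constant in the gap inequality coincide. They also show that proper faces can be omitted from the definition of the width. Their route consists of a primal-dual pair of linear programs, an analysis of closest points between a face and the hull of the remaining atoms, and a comparison with the width. The analyses in \cite{RZ20,WPP26} start from the facial distance and refer to \cite{PR19} for its relation to the width.

\paragraph{Moving weight.}
Bounding the weight that must be moved by a multiple of the Euclidean distance is an idea of Garber and Hazan \cite{GH16}. The closest argument to ours is that of Gutman and Pe\~na \cite[Lemmas 1 and 2]{GP18}, who obtain the sharp bound for polytopes in terms of the facial distance. They advance exactly along the segment from $x$ to $y$, and use duality and complementary slackness to find a transfer in that direction. We let the path leave the segment and ask only that the distance to $y$ decrease. The definition of the width supplies such a transfer directly, so the linear programs, the facial distance and the equivalence theorem all drop out.

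Averages with equal weights are familiar from Maurey's method \cite{Pis81}, and Garber and Meshi \cite{GM16} use quantized steps to keep pairwise updates feasible. Turning a lower bound on slopes into a bound on distances is a standard principle for error bounds \cite{AC04}.

\section{Illustrative Examples}\label{sec:examples}

The following examples justify the three corrections. The convergence proofs do not use them.

\begin{proposition}\label{prop:ex}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\nu>1/4$ there is a least squares problem with four atoms in $\mathbb R^3$ on which AMP, with exact oracles, takes a good step with $\eps_{t+1}>(1-\nu\beta)\eps_t$.
\item[(b)] The atom set $[0,1]\subset\mathbb R$ has cone width zero.
\item[(c)] Neither AMP nor PWMP satisfies a bound of the form \eqref{eq:false}, even for least squares problems with finitely many atoms.
\end{enumerate}
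\end{proposition}

\section{Conclusion}

The cone width is a lower bound on the rate at which pairwise transfers of weight can approach a target. Counting these transfers gives the geometric inequality behind linear convergence. One line search estimate then yields the rates of all the corrective variants.

\appendix

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}

We may assume $w>0$. Scaling $x$ and $y$ by a common positive factor, we may assume $x\in\conv(\cS)$ and $y\in\conv(\cA)$, since both sets contain $0$. By continuity in $x$, we may assume that $x$ has rational weights. Fix $0<\eta<w/2$ and write $x=\frac1N\sum_{i=1}^N s_i$ with $s_i\in\cS$, repetitions allowed, and $N\ge D^2/\eta^2$.

We maintain a list of atoms $u_1,\dots,u_N$, initially $u_i=s_i$, with mean $u$ and residual $q:=y-u$. While $\|q\|\ge\eta$, inequality \eqref{eq:def} for the set $\{u_1,\dots,u_N\}$ gives an index $i$ and an atom $a$ with $\ip{q}{a-u_i}\ge(w-\eta)\|q\|$. Replace $u_i$ by $a$. This moves $u$ by $h:=(a-u_i)/N$, and by the AM--GM inequality
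\[
\|q-h\|\le\frac{\|q\|^2+\|q-h\|^2}{2\|q\|}
=\|q\|-\frac{\ip qh}{\|q\|}+\frac{\|h\|^2}{2\|q\|}
\le\|q\|-\frac{w-2\eta}{N}.
\]
Hence we reach $\|q\|<\eta$ after $k\le N\|y-x\|/(w-2\eta)$ replacements. At that point at most $k$ entries differ from their initial values, so
\[
\ip{r}{y-x}=\ip rq+\frac1N\sum_{i=1}^N\ip{r}{u_i-s_i}
\le\eta\|r\|+\frac{\|y-x\|}{w-2\eta}\,G(\cS,r).
\]
Let $\eta\to0$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Adding the inequalities \eqref{eq:lmo} gives $\ip{r_t}{z_t-v_t}\ge\delta G_t$. For AMP and PWMP we thus have $\ip{r_t}{d_t}\ge\kappa G_t$ and $\|d_t\|\le D$. Since $f(x_{t+1})\le g_t(x_{t+1})$, the bound for good steps follows from \eqref{eq:line}. A clipped step still has $g_t(x_{t+1})\le f(x_t)$, by convexity of $g_t$. FCMP Variant 0 minimizes $g_t$ over a set containing the PWMP update, so it inherits both conclusions.

In Variant 1, $x_t$ minimizes $f$ over $\cone(\cS_t)$ and its weights are positive. Hence $r_t$ is orthogonal to $\cS_t$ and to $x_t$, and $\ip{r_t}{z_t}\ge\delta G_t$. We compare $x_{t+1}$ with
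\[
x':=x_t+\gamma\,(z_t-x_t/\rho),\qquad \gamma:=\ip{r_t}{z_t}/(LD^2).
\]
Optimality of $x^\star$ gives $\ip{r_t}{z_t}\le\ip{\nabla f(x^\star)-\nabla f(x_t)}{z_t}\le L\rho D^2$, so $0\le\gamma\le\rho$. Thus $x'$ lies in $\cQ\cap\cone(\cS_t\cup\{z_t\})$. As $\|z_t-x_t/\rho\|\le D$, we conclude that $f(x_{t+1})\le f(x')\le g_t(x')\le f(x_t)-\ip{r_t}{z_t}^2/(2LD^2)$. \qed

\section{Sublinear Rates}\label{app:sub}

If $0<\eps_{t+1}\le\eps_t-\eps_t^2/C$, then $1/\eps_{t+1}-1/\eps_t\ge1/C$. For a non-increasing non-negative sequence it follows that
\begin{equation}\label{eq:rec}
\eps_s-\eps_{s+1}\ge\eps_s^2/C\ \text{ for $k$ indices } s<t
\quad\Longrightarrow\quad k\,\eps_t\le C .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
By \eqref{eq:rec}, it suffices to show $\eps_t-\eps_{t+1}\ge\eps_t^2/C$ at every step, with $C:=8L\rho^2R^2/\delta^2$. The displayed bound then follows from $(\delta t+4)\eps_t\le\delta C+4\eps_0$.

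Let $d_t$ be the NNMP direction at $x_t$. Then $\|d_t\|\le R$ and, by convexity,
\[
\eps_t\le\ip{r_t}{x^\star}+\ip{r_t}{-x_t}\le\frac{2\rho}{\delta}\ip{r_t}{d_t}.
\]
By \eqref{eq:line}, the point $x':=x_t+\gamma(d_t)d_t$ satisfies $g_t(x')\le f(x_t)-\eps_t^2/C$. Moreover $x'\in\cone(\{x_t,z_t\})$. This is clear unless $d_t=-x_t/\|x_t\|_\cA\ne0$, in which case $x'=(1-\lambda)x_t$ with $\lambda=-\ip{r_t}{x_t}/(L\|x_t\|^2)$. By induction $f(x_t)\le f(0)\le g_t(0)$, which gives $\lambda\le1/2$. Hence $f(x_{t+1})\le g_t(x_{t+1})\le g_t(x')$ for both NNMP and FCMP Variant 0.

For Variant 1 we have $\ip{r_t}{x_t}=0$, so $\eps_t\le\ip{r_t}{x^\star}\le\rho G_t$. Now apply Lemma~\ref{lem:step} and $D\le2R$.
\end{proof}

\section{Linear Rate}\label{app:lin}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
If $\mu w=0$, the contraction is just the monotonicity in Lemma~\ref{lem:step}. Otherwise put $\ell:=\|x^\star-x_t\|$. Strong convexity and Lemma~\ref{lem:width} give
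\[
\eps_t\le\ip{r_t}{x^\star-x_t}-\frac\mu2\ell^2\le\frac{G_t}{w}\,\ell-\frac\mu2\ell^2\le\frac{G_t^2}{2\mu w^2}.
\]
By Lemma~\ref{lem:step}, a good step therefore has $\eps_t-\eps_{t+1}\ge\kappa^2\frac{\mu w^2}{LD^2}\,\eps_t$. This is the claimed contraction.

\emph{The case $\mu=0$.}
We have $\eps_t\le\ip{r_t}{x^\star-x_t}\le\sigma G_t$. For the first entry of $\sigma$, this holds because $x^\star/\max\{\rho,m\}$ lies in the closure of $\conv(\cA)$ and $x_t/\max\{\rho,m\}$ lies in $\conv(\cS_t)$. For the second, it is Lemma~\ref{lem:width} with $\|x^\star-x_t\|\le\rho D$. Lemma~\ref{lem:step} and \eqref{eq:rec} now give \eqref{eq:muzero}.

\emph{The range of $\beta$.}
Since $\mu\le L$ and $0\le w\le D$, we have $\beta\in[0,1]$. Let $\cA$ be finite, and take $\cK,\cS,u,y$ as in the definition of $w$. Being a face of $\conv(\cA)$, the set $\cK$ equals $\conv(\cK\cap\cA)$. By Carath\'eodory's theorem for cones, $q:=y-u$ is a non-negative combination $\sum_j\lambda_jd_j$ of linearly independent vectors $d_j\in(\cK\cap\cA)-\cS$. The set $\cA-\cA$ has finitely many independent subsets, so $\sum_j\lambda_j\le c\|q\|$ with $c$ depending only on $\cA$. Then $\|q\|^2\le c\|q\|\max_j\ip{q}{d_j}$, and so $w\ge1/c$.
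\end{proof}

\section{Proof of Proposition~\ref{prop:ex}}

In (a) and (c) we take $f(x)=\frac12\|x-x^\star\|^2$ and $L=1$, so $r_t=x^\star-x_t$. Both $\mu=1$ and $\mu=0$ are valid parameters.

\paragraph{(a) The away-step constant.}
Let $s>0$ be small and $c:=\sqrt{1-s^2}$. Take $\mu=\delta=1$ and $\cA=\{0,a_+,a_-,b\}$, where
\[
a_\pm=(c,\pm s,0),\quad b=\big(\tfrac12,0,\tfrac{\sqrt3}2\big),\quad
q=\tfrac{c}{4s^2}(a_--a_+),\quad x^\star=Ma_++b+q .
\]
For large $M$ we have $x^\star\in\cone(\cA)$, and the first step is $Ma_+$. The inner products of $r_1=b+q$ with $(a_+,a_-,b)$ are $(0,c,1)$, so the second step is $b$. Those of $r_2=q$ are $(-c/2,c/2,0)$. The third step thus goes along $a_-$ or $-a_+$, with size $c/2<M=\alpha_{v_2}$. It is good, and since $\|q\|=c/(2s)$, either choice gives $\eps_3=(1-s^2)\eps_2$.

As $D^2=2-c\to1$ for $s\to0$, it remains to show $w\ge(2-O(s))s$, which gives $\beta\ge(4-O(s))s^2$. In the definition of $w$, cancel the weight common to $u$ and $y$. Then $y-u$ is a positive multiple of a vector $p=\sum_{a\in\cA}\xi_aa$ whose positive coefficients lie on $\cK\cap\cA$ and sum to $1$, and whose negative coefficients lie on $\cS$ and sum to $-1$. The supremum in the definition is therefore at least $\|p\|$, where
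\[
p=\big(c(\xi_++\xi_-)+\tfrac12\xi_b,\ s(\xi_+-\xi_-),\ \tfrac{\sqrt3}2\xi_b\big).
\]
If $\|p\|\le2s$, then $\xi_b$, $\xi_++\xi_-$ and hence $\xi_0$ are $O(s)$. Since $\sum_a|\xi_a|=2$, this forces $|\xi_+-\xi_-|=2-O(s)$, as required.

\paragraph{(b) Zero width.}
Taking $\cK=[0,1]$, $\cS=\{0,\eta\}$, $u=\eta/2$ and $y=0$ gives $w\le\eta$ for every $\eta\in(0,1]$.

\paragraph{(c) Large weights with small atomic norms.}
Fix $n\ge1$ and choose vectors $a_1,\dots,a_{n+1},q,e$ with
\[
\|a_i\|^2=4^{n+2-i},\qquad \|q\|=\|e\|=1,\qquad
\ip{a_i}{a_{n+1}}=-\ip{a_i}{q}=1/n\quad(i\le n),
\]
and all other pairs orthogonal. They exist because this Gram matrix is diagonally dominant. Put
\[
p_j:=a_1+\dots+a_j,\qquad x^\star:=p_{n+1}+q,\qquad b_\pm:=\tfrac2nq\pm Me .
\]
The atoms are $0$, all $a_i$, all $p_j/2$, $x^\star/2$ and $b_\pm$. Here $M$ is a multiple of $4$, so large that $D\le3M$ and $\eps_0\le M^2$. Run AMP with exact oracles.

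\emph{First phase.}
Suppose $x_t=p_t$ with $t\le n$. Then $\ip{r_t}{a_i}$ equals $0$ for $i\le t$, equals $\|a_i\|^2$ for $t<i\le n$, and equals $5-t/n$ for $i=n+1$. Also $\ip{r_t}{q}=t/n$. Hence $\ip{r_t}{b_\pm}\le2$ and
\[
\ip{r_t}{p_j}\le\ip{r_t}{x^\star}\le\tfrac43\|a_{t+1}\|^2+1<2\|a_{t+1}\|^2 .
\]
So $z_t=a_{t+1}$, we may take $v_t=0$, and $x_{t+1}=p_{t+1}$.

\emph{Second phase.}
We claim that from now on $x_t=p_{n+1}+\theta_+b_++\theta_-b_-$, with $\theta_\pm\ge0$ and $\lambda:=1-\frac2n(\theta_++\theta_-)>0$. In such a state $r_t=\lambda q-(\theta_+-\theta_-)Me$, and the two numbers $\ip{r_t}{b_\pm}$ sum to $4\lambda/n$. They are equal at first, and afterwards one of them is zero by the preceding line search. The larger thus lies in $[2\lambda/n,4\lambda/n]$. All other atoms have $\ip{r_t}{a}\le0$, and all active atoms have $\ip{r_t}{v}\ge-\lambda/n$. So AMP moves along $b_+$ or $b_-$ with step size at most $4\lambda/(nM^2)$. This multiplies $\lambda$ by at least $1-8/(nM)^2$ and proves the claim.

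After $(nM)^2/16$ such steps, all of them good, we still have $\lambda\ge1/2$. Hence $k(t)\eps_t\ge n^2M^2/128$. On the other hand, $\|r_t\|\le\|q\|=1$ gives $|\theta_+-\theta_-|\le1$ throughout this phase. Each of its iterates is a point of the segment $[p_{n+1},x^\star]$ plus $|\theta_+-\theta_-|$ times one of $b_\pm$. Thus $\rho\le3$ and $L\rho^2D^2+\eps_0\le82M^2$. As $n$ is arbitrary, \eqref{eq:false} fails.

\emph{PWMP.}
Add the atoms $a_i+b_\pm$ for $i\le n$, keep $M$ large enough that $D\le 3M$, and take $\delta=1/2$. The choices of the first phase still satisfy \eqref{eq:lmo}. In the second phase, let $v_t$ be the heaviest of $a_1,\dots,a_n$, and let $z_t=v_t+b_\pm$ with the sign chosen above. These choices satisfy \eqref{eq:lmo} by the same inner product estimates. Since $\theta_++\theta_-\le n/2$, the weight of $v_t$ is at least $1/2$, so no step is clipped. PWMP therefore has the same iterates, and \eqref{eq:false} fails for it too. \qed

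\end{document}
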